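# Robustness of Ferguson's Estimator against an Arbitrary Prior, and Bernstein–von Mises Theorems in Prior Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ratio of the risk of Ferguson's estimator of a distribution function F to the Bayes risk, under weighted squared error loss and any nondegenerate prior. (i) The upper limit of this ratio determines, within a factor of two, that of the normalized mean squared Wasserstein distance between the true posterior and the Dirichlet posterior. (ii) For a weight of full support, the ratio tends to one if and only if the prior obeys the Bernstein–von Mises theorem with the Brownian bridge limit. (iii) This happens whenever the prior has absolutely continuous coordinates whose scores span all directions. (iv) If the Bayes estimator of F(t) has any root-n limit law, that law is normal and the posterior has the same limit. Limits of conditional laws are taken in probability under the joint law of parameter and data, not at a fixed true distribution. We also disprove a conjecture of Berti, Crimaldi, Pratelli and Rigo.

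*AMS subject classification numbers:* Primary 62G05; Secondary 62G20, 62G35.

*Key words and phrases:* Dirichlet process; Bayes risk; Bayesian robustness; Bernstein–von Mises theorem; invariant distribution.

## 1. Introduction and Summary

Ferguson (1973) obtained the Bayes estimator of a distribution function (df) under a Dirichlet process prior, and Dalal (1979) adapted it to distributions invariant under a finite group. Hannum and Hollander (1981) asked how Ferguson's estimator performs when the prior is not Dirichlet. They took Dalal's prior on symmetric distributions and studied the ratio $\rho_n$ of the risk of Ferguson's estimator to the Bayes risk. Their example raises two general questions. Against which priors does $\rho_n$ tend to one? And what does this single number say about the other inferences drawn from the Dirichlet posterior? We answer both for arbitrary priors on distributions on $\mathbb R^\ell$.

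In Section 3 we compare the true posterior with the Dirichlet posterior. Let $\delta_n^2$ be their mean squared Wasserstein distance. Let $V$, assumed positive, be the limit of $n$ times the risk of Ferguson's estimator, and put $\bar\rho=\limsup\rho_n$. A finite-sample inequality yields
$$2V(1-\bar\rho^{-1/2})\le\limsup n\delta_n^2\le 2V(1-\bar\rho^{-1}).$$
The upper bound is attained in the example of Hannum and Hollander.

In Section 4 we prove two Bernstein–von Mises theorems. The first concerns any functional that has an asymptotically linear estimator. The posterior is asymptotically normal about that estimator, with the matching variance, exactly when the influence function is tangent to the prior. The second concerns any posterior mean whose normalized squared error is uniformly integrable, which is automatic for $F(t)$. If it has a root-$n$ limit law at all, the law is normal and the posterior shares it.

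In Section 5 we characterize the priors with $\rho_n\to1$ when the weight has full support. They are the priors that obey the Bernstein–von Mises theorem with the Brownian bridge limit. Equivalently, their exponential tilts of size $n^{-1/2}$ cannot be detected from the sample. We give a checkable sufficient condition, and on finite sample spaces a geometric condition that is necessary and sufficient. Section 6 treats random series densities, tail-free and stick-breaking priors, Dirichlet mixtures of normals, and symmetric models.

The closest earlier work is Berti, Crimaldi, Pratelli and Rigo (2009). They showed that the predictive and empirical dfs differ by $o_p(n^{-1/2})$ if the prior is absolutely continuous with respect to a Dirichlet process. They conjectured that, for Bernoulli trials with a singular continuous prior, the normalized difference has a non-null stable limit. Example 6.5 shows that it can tend to zero and that it can fail to converge. Cifarelli, Dolera and Regazzini (2016) bound the distance from the posterior to the point mass at the empirical distribution. Berti et al. (2011) and Fortini and Petrone (2020) derive conditional normal limits from conditions on the increments of a predictive rule. An exactly linear predictive rule characterizes the Dirichlet process (see Lo, 1991), and Theorem 3.1 is a stable large-sample form of that fact.

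Bernstein–von Mises theorems at a fixed true distribution were proved by Lo (1983) for the Dirichlet process. For other priors they were proved, under contraction and bias conditions, by Bickel and Kleijn (2012), Rivoirard and Rousseau (2012), and Castillo and Rousseau (2015), among others. Our theorems need no contraction rates. In exchange they hold in prior probability, in the spirit of Doob (1949), and assert nothing at a prescribed distribution. Such a conclusion is not automatic: the failures found by Cox (1993) and Freedman (1999) occur for parameters drawn from the prior.

Section 2 sets out the notation and defines the tangent space of a prior. A finite group is carried throughout, so that Dalal's estimator is covered too.

## 2. The Risk Ratio and the Tangent Space of a Prior

Let $\mathcal G$ be a finite group of Borel bijections of $\mathbb R^\ell$, and let $\Pi$ be a prior on the $\mathcal G$-invariant distributions. For the trivial group this is no restriction. Let $P$ have law $\Pi$ and df $F$, and given $P$ let $X_1,X_2,\ldots$ be independent with law $P$. Expectations and convergence in probability refer to this joint law. Write $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, $Pf=\int f\,dP$, and $\mathbb P_n$ for the empirical measure.

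The weight $W$ is a probability measure on $\mathbb R^\ell$, and $\|\cdot\|_W$ is the norm of $L^2(W)$. Let $K(x)\in L^2(W)$ be the function
$$t\mapsto K_t(x)=|\mathcal G|^{-1}\sum_{g\in\mathcal G}1\{gx\le t\}.$$
Then $PK_t=F(t)$. Fix a finite invariant measure $\alpha$ with mass $M>0$ and normalized df $F_0$, and put
$$\tilde F_n=\frac{MF_0+\sum_{i\le n}K(X_i)}{M+n}.$$
This is Ferguson's estimator if $\mathcal G$ is trivial and Dalal's otherwise. It is the mean of the law $\mathcal D_n$ of $\int K\,dP'$, where $P'$ is a Dirichlet process with parameter $\alpha+n\mathbb P_n$. By the averaging construction (Hannum and Hollander, 1981, Theorem 2.2), $\mathcal D_n$ is the posterior reported by a user of the invariant Dirichlet prior.

The risk of an estimator is $R(\hat F)=E\|\hat F-F\|_W^2$, and the Bayes estimator is $F_n^*=E[F\mid\mathcal F_n]$. We assume that the prior is nondegenerate, in the sense that $V=E\|K(X_1)-F\|_W^2>0$.

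**DEFINITION 2.1.** The risk ratio is $\rho_n=R(\tilde F_n)/R(F_n^*)\in[1,\infty]$. We call $\tilde F_n$ *robust against* $\Pi$ if $\rho_n\to1$.

Since $R(\tilde F_n)=(nV+M^2E\|F_0-F\|_W^2)/(M+n)^2$, the excess risk satisfies
$$e_n:=R(\tilde F_n)-R(F_n^*)=E\|\tilde F_n-F_n^*\|_W^2,\qquad ne_n=V(1-\rho_n^{-1})+o(1).\tag{2.1}$$

For random laws, a statement such as $\mathcal L(A_n\mid\mathcal F_n)\to L_P$ means that the Prokhorov distance tends to zero in probability. This is equivalent to convergence in probability of the characteristic functions at each point. It is unaffected by adding $o_p(1)$ to $A_n$. Under uniform integrability (UI), the corresponding conditional moments converge in $L^1$.

**LEMMA 2.2.** *If $\{A_n\}$ is UI and $c=c(P)$ is bounded, then $E[cA_n\mid\mathcal F_n]-c\,E[A_n\mid\mathcal F_n]\to0$ in $L^1$.*

PROOF. The infinite sample determines $P$, so $c_n=E[c\mid\mathcal F_n]\to c$ boundedly. The difference in question is $E[(c-c_n)A_n\mid\mathcal F_n]-(c-c_n)E[A_n\mid\mathcal F_n]$, and conditional expectation preserves UI. ∎

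A *field* is a jointly measurable function $\psi_P(x)$ with $P\psi_P=0$ and $P\psi_P^2<\infty$ a.s. Let $\mathcal H$ be the Hilbert space of fields with $\|\psi\|^2=E\,P\psi_P^2<\infty$. Put
$$Z_n(\psi)=n^{-1/2}\sum_{i\le n}\psi_P(X_i).$$
This map is an isometry of $\mathcal H$ into $L^2$. For $\psi\in\mathcal H$ the sequence $Z_n(\psi)^2$ is UI, because $Z_n(\psi)$ converges in law to a normal mixture with the same second moment.

For bounded $f$, write $f^\circ$ for the field $f-Pf$. The fields $c(P)f^\circ$, with $c$ and $f$ bounded, span a dense subspace of $\mathcal H$. Indeed, products $c(P)f(x)$ span a dense subspace of $L^2$, and centering is an orthogonal projection. Averaging over $\mathcal G$ shows that those with invariant $f$ span a dense subspace of the invariant fields in $\mathcal H$.

**DEFINITION 2.3.** The *tangent space* of $\Pi$ is
$$\mathcal T=\{\psi\in\mathcal H:\ E[Z_n(\psi)\mid\mathcal F_n]\to0\text{ in probability}\}.$$
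A field is *tangent* if each truncation $\psi\,1\{P\psi_P^2\le b\}$ belongs to $\mathcal T$.

By UI the convergence also holds in $L^2$, so $\mathcal T$ is a closed subspace. By Lemma 2.2 it is closed under multiplication by bounded functions of $P$. In particular, a member of $\mathcal H$ is tangent exactly when it lies in $\mathcal T$. Theorem 5.3 will explain the name.

## 3. The Distance between the True and the Dirichlet Posterior

Let $\mathcal W$ be the quadratic Wasserstein distance between laws on $L^2(W)$, and put
$$\delta_n^2=E\,\mathcal W^2\big(\mathcal L(F\mid\mathcal F_n),\mathcal D_n\big).$$
The following theorem bounds this distance in terms of the distances between the posterior means.

**THEOREM 3.1.** *Let $d=\ell|\mathcal G|$. For every prior as in Section 2 and every $n\ge1$,*
$$e_n^{1/2}\le\delta_n\le\Big(2\sum_{k\ge n}\frac{e_k}{k+1}\Big)^{1/2}+\Big(\frac{2\ell+M+1}{n^{1+1/(d+2)}}\Big)^{1/2}.\tag{3.1}$$
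*Moreover, with $\bar\rho=\limsup\rho_n$,*
$$2V(1-\bar\rho^{-1/2})\le\limsup n\delta_n^2\le2V(1-\bar\rho^{-1}).\tag{3.2}$$

PROOF. We couple the future observations predicted by the two posteriors.

Let $m=\lfloor n^{1/(d+2)}\rfloor$. Cut each axis into at most $m$ intervals, closed on the right, at the $j/m$ quantiles of the corresponding marginal of $W$. Take the common refinement of the resulting partition and its images under $\mathcal G$. It has $N\le m^d$ cells. We have $\|K(x)-K(x')\|_W^2\le\ell/m$ when $x,x'$ share a cell, and the bound 1 holds always.

Let $P_k^*=E[P\mid\mathcal F_k]$. Put $X_i'=X_i$ for $i\le n$, and
$$P_k'=\frac{\alpha+\sum_{i\le k}\delta_{X_i'}}{M+k},\qquad \tilde F_k'=\int K\,dP_k'.$$
For $k\ge n$, given the past $\mathcal A_k$ of both sequences, draw $X_{k+1}$ from $P_k^*$ and $X'_{k+1}$ from $P'_k$, with their cells maximally coupled. The first sequence has its original law, and $\tilde F_k\to F$. By Blackwell and MacQueen (1973), the second is conditionally a sample from a Dirichlet process $P'$ with parameter $\alpha+n\mathbb P_n$. Hence $\tilde F_k'\to F'$, where $\mathcal L(F'\mid\mathcal F_n)=\mathcal D_n$. It follows that $\delta_n^2\le E\|F-F'\|_W^2$.

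For a cell $C$ and $k\ge n$, Jensen's inequality gives
$$E|P_k^*(C)-\mathbb P_n(C)|\le E|P(C)-\mathbb P_n(C)|\le\{EP(C)/n\}^{1/2},$$
$$E|P_k'(C)-P_n'(C)|\le E|P'(C)-P_n'(C)|\le\{EP_n'(C)/n\}^{1/2}.$$
Also $\sum_C|P_n'(C)-\mathbb P_n(C)|\le2M/n$. By the Cauchy–Schwarz inequality, the two new observations therefore fall in different cells with probability at most $(N/n)^{1/2}+M/n$. Thus $\xi_{k+1}=K(X_{k+1})-K(X'_{k+1})$ satisfies
$$E\|\xi_{k+1}\|_W^2\le\ell/m+(m^d/n)^{1/2}+M/n\le(2\ell+M+1)\,n^{-1/(d+2)}.\tag{3.3}$$

Now $\tilde F_{k+1}-\tilde F_k=(K(X_{k+1})-\tilde F_k)/(M+k+1)$, and likewise for the primed sequence. Since $E[\xi_{k+1}\mid\mathcal A_k]=F_k^*-\tilde F_k'$, summation gives
$$F-F'=B+\sum_{k\ge n}\frac{\xi_{k+1}-E[\xi_{k+1}\mid\mathcal A_k]}{M+k+1},\qquad B=\sum_{k\ge n}\frac{F_k^*-\tilde F_k}{M+k+1}.$$
The martingale series has orthogonal terms. By (3.3), its root mean square is at most the last term of (3.1).

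To bound $B$, put
$$D_k=(M+k)(F_k^*-\tilde F_k)=(M+k)F_k^*-MF_0-\sum_{i\le k}K(X_i).$$
Both $F_{k+1}^*$ and $K(X_{k+1})$ have conditional mean $F_k^*$ given $\mathcal F_k$, so $D_k$ is a martingale. (For $M=0$ this computation appears in Berti et al., 2009.) We have $E\|D_k\|_W^2=(M+k)^2e_k=O(k)$. Summation by parts gives
$$B=\frac{D_n}{M+n}+\sum_{k>n}\frac{D_k-D_{k-1}}{M+k}.$$
Using orthogonality and summing by parts again,
$$E\|B\|_W^2=\sum_{k\ge n}E\|D_k\|_W^2\Big\{\frac1{(M+k)^2}-\frac1{(M+k+1)^2}\Big\}\le2\sum_{k\ge n}\frac{e_k}{k+1}.$$
This proves the upper bound in (3.1). The last expression is at most $(2/n)\sup_{k\ge n}ke_k$, so (2.1) gives the upper bound in (3.2).

Two laws with means $a,a'$ and total variances $s^2,s'^2$ satisfy $\mathcal W^2\ge\|a-a'\|_W^2+(s-s')^2$. For our two posteriors $Es^2=R(F_n^*)$, while
$$nEs'^2=\frac n{M+n+1}\,E\int\operatorname{Var}_{P_n'}(K_t)\,dW(t)\to V.$$
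Hence $\delta_n^2\ge e_n+\{(Es^2)^{1/2}-(Es'^2)^{1/2}\}^2$, and
$$n\delta_n^2\ge V\{1-\rho_n^{-1}+(1-\rho_n^{-1/2})^2\}+o(1)=2V(1-\rho_n^{-1/2})+o(1).$$
This gives both lower bounds. ∎

## 4. Asymptotic Normality of Posteriors and Bayes Estimators

Both theorems of this section come from splitting a sample into halves. The device is an asymptotic, conditional version of the characterization of the normal law by the regression of a sum on differences (Kagan, Linnik and Rao, 1965).

**LEMMA 4.1.** *Let $A_n=a_n(P,X_1,\ldots,X_n)$ and $B_n=a_n(P,X_{n+1},\ldots,X_{2n})$ be bounded in $L^2$. Suppose that*

*(a) $\mathcal L(A_n\mid P)\to N(0,\sigma^2)$ for some $\sigma=\sigma(P)\ge0$;*

*(b) $A_n-B_n$ differs by $o_p(1)$ from an $\mathcal F_{2n}$-measurable variable;*

*(c) $E[A_n+B_n\mid\mathcal F_{2n}]\to0$ in probability.*

*Then $\mathcal L(A_n\mid\mathcal F_n)\to N(0,\sigma^2)$.*

PROOF. Fix $b>0$ and put $c=1\{\sigma\le b\}$. Let $H_n$ be any complex $\mathcal F_n$-measurable variables with $|H_n|\le1$. Define
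$$\varphi_n(u)=E\big[H_nc\,e^{iuA_n+u^2\sigma^2/2}\big],\qquad J_n(u)=E\big[H_nc\,e^{u^2\sigma^2}e^{iu(A_n-B_n)}\,i(A_n+B_n)\big].$$
The factor multiplying $i(A_n+B_n)$ is bounded. By (b) and martingale convergence, it differs by $o_p(1)$ from a bounded $\mathcal F_{2n}$-measurable variable. So (c) gives $J_n(u)\to0$.

Given $P$, the variable $B_n$ is independent of $(H_n,A_n)$. By (a),
$$E[e^{-iuB_n}\mid P]\to e^{-u^2\sigma^2/2}\ \text{ in }L^2,\qquad E[iB_ne^{-iuB_n}\mid P]\to u\sigma^2e^{-u^2\sigma^2/2}\ \text{ in }L^1.$$
Therefore
$$J_n(u)=E\big[H_nc\,(iA_n+u\sigma^2)e^{iuA_n+u^2\sigma^2/2}\big]+o(1)=\varphi_n'(u)+o(1).$$
Thus $\varphi_n'\to0$ pointwise, and boundedly on compact sets. It follows that $\varphi_n(u)-\varphi_n(0)\to0$. Since the $H_n$ were arbitrary,
$$E\big[c\,(e^{iuA_n+u^2\sigma^2/2}-1)\mid\mathcal F_n\big]\to0\quad\text{in }L^1.$$
Apply Lemma 2.2 and let $b\to\infty$. This gives $E[e^{iuA_n}\mid\mathcal F_n]\to e^{-u^2\sigma^2/2}$ in probability. ∎

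**THEOREM 4.2.** *A field $\psi$ is tangent if and only if $\mathcal L(Z_n(\psi)\mid\mathcal F_n)\to N(0,P\psi_P^2)$. In particular, let $\theta=\theta(P)$ be a real functional with an estimator $T_n$ such that $\sqrt n(T_n-\theta)=Z_n(\psi)+o_p(1)$. Then*
$$\mathcal L\big(\sqrt n(\theta-T_n)\mid\mathcal F_n\big)\to N(0,P\psi_P^2)$$
*if and only if $\psi$ is tangent.*

PROOF. Let $\psi\in\mathcal T$ and apply Lemma 4.1 to $A_n=Z_n(\psi)$. Condition (a) is the central limit theorem. Condition (c) holds because $A_n+B_n=\sqrt2Z_{2n}(\psi)$.

Condition (b) holds for every $\psi\in\mathcal H$. For $\psi=c(P)f^\circ$ we have
$$A_n-B_n=c(P)\,n^{-1/2}\sum_{i\le n}\{f(X_i)-f(X_{n+i})\}.$$
Replacing $c$ by $E[c\mid\mathcal F_n]$ changes this by $o(1)$ in $L^2$. In general, the distance of $A_n-B_n$ from $L^2(\mathcal F_{2n})$ is a seminorm in $\psi$ bounded by $\sqrt2\|\psi\|$. It tends to zero on a dense subspace, hence everywhere.

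This proves the limit for $\psi\in\mathcal T$. A general tangent field agrees with its truncations outside events of arbitrarily small probability, so the limit holds for it too.

Conversely, suppose that the limit holds, and let $c=1\{P\psi_P^2\le b\}$. Since $e^{iuZ_n(c\psi)}=1-c+ce^{iuZ_n(\psi)}$, Lemma 2.2 gives $\mathcal L(Z_n(c\psi)\mid\mathcal F_n)\to N(0,cP\psi_P^2)$. By UI the conditional means tend to zero. ∎

The next theorem does not require an asymptotically linear estimator to be known. For $\theta(P)\in L^2(\Pi)$ put
$$m_n=E[\theta\mid\mathcal F_n],\qquad Y_n=\sqrt n(m_n-\theta).$$
If $\theta=Pf$ with $f$ bounded, then $Y_n=Z_n(f^\circ)-E[Z_n(f^\circ)\mid\mathcal F_n]$. In that case $\{Y_n^2\}$ is UI under every prior.

**THEOREM 4.3.** *If $\{Y_n^2\}$ is UI, the following are equivalent.*

*(i) $\mathcal L(Y_n\mid P)\to L_P$ for some laws $L_P$.*

*(ii) $E[Y_n\mid P]\to0$ and $E[Y_n^2\mid P]\to\sigma^2(P)$ in probability, for some $\sigma^2(P)\ge0$.*

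*(iii) For some $\sigma^2(P)\ge0$, both $\mathcal L(Y_n\mid P)$ and $\mathcal L(Y_n\mid\mathcal F_n)$ tend to $N(0,\sigma^2(P))$.*

PROOF. Clearly (iii) implies (i). Write $b_n=E[Y_n\mid P]$ and $s_n^2=E[Y_n^2\mid P]$.

Assume (i). By UI, $b_n$ tends in $L^2$ to some $b(P)$, and $s_n^2$ converges in $L^1$. Since $E[Y_n\mid\mathcal F_n]=0$,
$$Eb^2=\lim E[bY_n]=\lim E\big[(b-E[b\mid\mathcal F_n])Y_n\big]=0.$$
This is (ii).

Assume (ii). By UI, $Eb_n^2\to0$ and $E|s_n^2-\sigma^2|\to0$. Fix $k$, and for a sample of size $N$ put $n=\lfloor N/k\rfloor$. Compute the estimator $m_n$ on each of $k$ disjoint blocks of size $n$. Let $\bar m$ be the average of these estimates, and $Y_n^{(1)},\ldots,Y_n^{(k)}$ their normalized errors. Then $S=\sqrt{kn}(\bar m-\theta)=k^{-1/2}\sum_jY_n^{(j)}$ satisfies
$$ES^2=EY_n^2+(k-1)Eb_n^2\to E\sigma^2.$$
Because $m_N$ is the orthogonal projection of $\theta$ on $L^2(\mathcal F_N)$,
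$$N\,E(\bar m-m_N)^2=\frac N{kn}ES^2-EY_N^2\to0.$$
Hence
$$Y_N-k^{-1/2}\sum_{j\le k}Y_n^{(j)}\to0\quad\text{in }L^2.\tag{4.1}$$

Given $P$, the summands are independent and identically distributed. So $|E[e^{iuS}\mid P]-e^{-u^2\sigma^2/2}|$ is at most $k\,|E[e^{iuY_n/\sqrt k}\mid P]-e^{-u^2\sigma^2/(2k)}|$. By Taylor's formula this is at most
$$\sqrt k\,|ub_n|+u^2|s_n^2-\sigma^2|+E\big[\min(u^2Y_n^2,|uY_n|^3/\sqrt k)\mid P\big]+\min(u^2\sigma^2,u^4\sigma^4/k).$$
Take expectations, let $N\to\infty$, and then let $k\to\infty$ using UI. With (4.1), this proves $\mathcal L(Y_N\mid P)\to N(0,\sigma^2)$.

Finally apply Lemma 4.1 to $A_n=Y_n^{(1)}$ and $B_n=Y_n^{(2)}$. The unknown $\theta$ cancels from $A_n-B_n$, which gives (b). Relation (4.1) with $k=2$ gives (c). ∎

The first two steps also apply with other norming constants $c_n$ in place of $\sqrt n$. Under UI and (i), they show that either $L_P$ is a.s. the point mass at zero or $\liminf c_{2n}/c_n\ge\sqrt2$. Under UI, then, no posterior mean has a nontrivial limit law in the sense of (i) at a rate $n^\gamma$ with $\gamma<1/2$.

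## 5. The Priors against Which Ferguson's Estimator Is Robust

We first show that tangent fields arise from small motions of $P$ that nearly preserve the prior. The argument is related to the van Trees inequality (Gill and Levit, 1995), but it needs no differentiable prior density. Attaching directions to a measure through its decompositions along curves is an idea developed, in Euclidean space, by Alberti and Marchese (2016).

Let $P$ be a function of a latent variable $\omega$ in a standard Borel space, with the sample drawn from $P$ given $\omega$. Let $s=s(\omega,x)$ satisfy $Ps=0$ and $E\,Ps^2<\infty$. Write $\bar s\in\mathcal H$ for the average of $s$ over $\omega$ given $P$.

**LEMMA 5.1.** *Let $Q_r$, $r>0$, be random distributions defined jointly with $\omega$. Suppose that*
$$\varepsilon_r:=r^{-1}\big\|\sqrt{dQ_r}-(1+rs/2)\sqrt{dP}\big\|_2\to0\quad\text{in probability as }r\to0.$$
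*Suppose also that for each $a>0$, with $r=a/\sqrt n$, the total variation distance between $E\,Q_r^n$ and $E\,P^n$ tends to zero. Then $\bar s\in\mathcal T$.*

The second assumption holds in particular if the law of $Q_r$ tends to $\Pi$ in total variation.

PROOF. Let $p,q$ be root densities of $P,Q_r$, and let $h=\|q-p\|_2$. Write $q=\kappa p+\zeta$ with $\zeta\perp p$. Then $\kappa=1-h^2/2$ and $\|\zeta\|_2\le h$. Let $\zeta_i$ denote $p^{\otimes n}$ with its $i$th factor replaced by $\zeta$.

Expand $q^{\otimes n}$ into orthogonal terms. Those containing at least two factors $\zeta$ have total squared norm at most $n^2h^4/2$. Also $1-\kappa^n\le\min(1,nh^2/2)$. It follows that
$$\|q^{\otimes n}-p^{\otimes n}\|_2^2\le nh^2,\qquad\Big\|q^{\otimes n}-p^{\otimes n}-\sum_i\zeta_i\Big\|_2\le2nh^2.$$
Furthermore $\|\zeta-rsp/2\|_2\le r\varepsilon_r$, and $\zeta-rsp/2\perp p$.

Let $H$ be a function of the sample with $|H|\le1$, and let $r=a/\sqrt n$. Apply the identity $y^2-x^2=(y-x)^2+2x(y-x)$ to the two root densities of the sample. We obtain
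$$\big|Q_r^nH-P^nH-aP^n[HZ_n(s)]\big|\le2a\varepsilon_r+5a^2\big\{\tfrac12(Ps^2)^{1/2}+\varepsilon_r\big\}^2.$$
The left side is also at most $2+a(Ps^2)^{1/2}$, and we use this bound where $\varepsilon_r>1$. Take expectations and then the supremum over $H$. This gives
$$\limsup_nE\big|E[Z_n(s)\mid\mathcal F_n]\big|\le\tfrac54\,a\,E\,Ps^2.$$
Now let $a\to0$. Since $\omega$ and the sample are independent given $P$, we have $E[Z_n(s)\mid\mathcal F_n]=E[Z_n(\bar s)\mid\mathcal F_n]$. ∎

**THEOREM 5.2.** *Suppose that $W$ has full support. The following are equivalent.*

*(i) $\tilde F_n$ is robust against $\Pi$.*

*(ii) $n\delta_n^2\to0$.*

*(iii) Every invariant field is tangent.*

*(iv) For every bounded invariant $f$, $\mathcal L(\sqrt n(Pf-\mathbb P_nf)\mid\mathcal F_n)\to N(0,\operatorname{Var}_Pf)$.*

*(v) For every bounded invariant $f$, replacing $P$ by the normalization of $e^{f/\sqrt n}dP$ changes the marginal law of $(X_1,\ldots,X_n)$ by $o(1)$ in total variation.*

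*In that case the posterior law of $\sqrt n\sup_t|F(t)-\tilde F_n(t)|$ has the same limit as its sampling law. The limit is the law of $\sup_t|\mathbb B_P(t)|$, where $\mathbb B_P$ is centered Gaussian with covariance $\operatorname{Cov}_P(K_s,K_t)$.*

PROOF. Theorem 3.1 shows that (i) and (ii) are equivalent. Since $|\tilde F_n(t)-\mathbb P_nK_t|\le M/n$, relation (2.1) shows that (i) is equivalent to
$$\int E\big\{E[Z_n(K_t^\circ)\mid\mathcal F_n]^2\big\}\,dW(t)\to0.\tag{5.1}$$
By dominated convergence, (iii) implies (5.1).

Conversely, (5.1) gives $f_\beta^\circ\in\mathcal T$ for every $f_\beta=\int\beta(t)K_t\,dW(t)$ with $\beta$ bounded. Let $\bar P=EP$, and suppose that an invariant $h\in L^2(\bar P)$ is orthogonal to every $f_\beta$. Then $\int_{x\le t}h\,d\bar P=0$ for $W$-almost every $t$. Full support and right continuity extend this to all $t$, so $h=0$. The $f_\beta$ are therefore dense among the invariant functions in $L^2(\bar P)$. The map $f\mapsto f^\circ$ is a contraction from $L^2(\bar P)$ to $\mathcal H$, so $f^\circ\in\mathcal T$ for all bounded invariant $f$. The properties of $\mathcal T$ in Section 2 now give (iii).

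Theorem 4.2 shows that (iii) implies (iv).

Assume (iv), and put $\sigma^2=\operatorname{Var}_Pf$. The density of the tilted marginal law with respect to the original one is
$$E\big[\exp\{Z_n(f^\circ)-\sigma^2/2+O(n^{-1/2})\}\mid\mathcal F_n\big],$$
with the error term uniform in $P$. By Hoeffding's lemma, $e^{Z_n(f^\circ)}$ is bounded in $L^2$. So (iv) and Lemma 2.2 show that the density tends to 1 in $L^1$. This is (v).

Assume (v). Lemma 5.1, with $dQ_r\propto e^{rf}dP$ and $s=f^\circ$, gives $f^\circ\in\mathcal T$ for every bounded invariant $f$. Hence (iii) holds.

For the last assertion, let $S_n=\sup_t|Z_n(K_t^\circ)|$. By right continuity the supremum may be taken over rational points. Let $S_{n,m}$ be the maximum over the first $m$ of them. By (iv) and the Cramér–Wold device, the posterior law of $S_{n,m}$ tends to the law of the corresponding maximum of $|\mathbb B_P|$. The class $\{K_t\}$ is Donsker for every $P$, being contained in an average of finitely many Vapnik–Chervonenkis classes. Dominated convergence therefore gives $\lim_m\limsup_nE\min(1,S_n-S_{n,m})=0$, and the assertion follows. ∎

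Conditions (iii)–(v) involve neither $\alpha$ nor $W$, so robustness is a property of the prior and the group alone. By Theorem 4.2, it implies the Bernstein–von Mises theorem for every functional having an asymptotically linear estimator with an invariant influence field. The next theorem provides a way to verify it.

**THEOREM 5.3.** *Let $\omega$ consist of finitely or countably many real coordinates $U_j$ and possibly a further random element. Suppose that for each $j$:*

*(a) $U_j$ has a Lebesgue density given the rest of $\omega$;*

*(b) almost surely, $P$ is differentiable in quadratic mean with respect to this coordinate at $\omega$, with jointly measurable score $s_j(\omega,x)$.*

*Then every field $\phi$ for which $\phi_P$ lies a.s. in the closed span of the $s_j$ in $L^2(P)$ is tangent. If the scores a.s. span all mean-zero functions in $L^2(P)$, Ferguson's estimator is robust against $\Pi$.*

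PROOF. Fix $j$ and an event $A$, determined by $\omega$, on which $Ps_j^2$ is bounded. Obtain $Q_r$ by replacing $U_j$ with $U_j+r1_A$. Translation is continuous in $L^1(\mathbb R)$. By (a) and dominated convergence, the law of the modified $\omega$ therefore tends to the original law in total variation. Lemma 5.1 applies with $s=1_As_j$.

Consequently every $\psi\in\mathcal T^\perp$ satisfies $E[1_AP(\psi_Ps_j)]=0$. Since $A$ and $j$ were arbitrary, $\psi_P$ is a.s. orthogonal to all the scores, and hence to $\phi_P$. Each truncation of $\phi$ thus lies in $\mathcal T^{\perp\perp}=\mathcal T$. The last statement follows from (5.1). ∎

On a finite sample space there is an exact geometric criterion.

**THEOREM 5.4.** *Let $\mathcal G$ be trivial and let $W$ have full support. Suppose that $P$ lives on a fixed finite set, with probability vector $\theta$ having all entries positive a.s. Ferguson's estimator is robust if and only if the following holds. For every vector $v$ with $\sum_jv_j=0$, there are random vectors $\theta_r$, defined jointly with $\theta$, such that as $r\downarrow0$*
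$$\mathcal L(\theta_r)\to\Pi\ \text{ in total variation},\qquad(\theta_r-\theta)/r\to v\ \text{ in probability}.\tag{5.2}$$

PROOF. Assume (5.2). Let $c$ be continuous with compact support in the open simplex, with $0\le c\le1$. Let $J$ be an indicator with mean $c(\theta)$ given $(\theta,\theta_r)$. Take $Q_r=\theta_r$ if $J=1$ and $\theta_r$ lies in the simplex, and $Q_r=\theta$ otherwise. Uniformly over $|h|\le1$,
$$Eh(Q_r)=E[c(\theta_r)h(\theta_r)]+E[(1-c(\theta))h(\theta)]+o(1)=Eh(\theta)+o(1).$$
Lemma 5.1, with $s(j)=Jv_j/\theta_j$, shows that the field $c(\theta)v_j/\theta_j$ lies in $\mathcal T$. A field orthogonal to all of these is a.s. constant in $j$, hence zero. So $\mathcal T=\mathcal H$.

Conversely, assume robustness. Let $\hat\theta$ be the vector of sample frequencies and $\Sigma(\theta)$ the multinomial covariance matrix. By Theorem 5.2(iv) and Strassen's coupling theorem, there are vectors $G_n$ with
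$$\mathcal L(G_n\mid\mathcal F_n)=N(0,\Sigma(\hat\theta)),\qquad \vartheta:=\hat\theta+n^{-1/2}G_n=\theta+o_p(n^{-1/2}).$$
Fix $a>0$ and take $n=\lfloor a^2/r^2\rfloor$. Conditional normality shows that the laws of $\vartheta+rv$ and $\vartheta$ differ in total variation by at most $\eta(a)+o(1)$, where
$$\eta(a)=E\min\Big\{1,\ a\Big(\sum_jv_j^2/\theta_j\Big)^{1/2}\Big\}.$$
Draw $\theta_r$ from the kernel $\mathcal L(\theta\mid\vartheta=y)$ evaluated at $y=\vartheta+rv$. The laws of $(\vartheta+rv,\theta_r)$ and $(\vartheta,\theta)$ are then within $\eta(a)+o(1)$ of each other. So $\mathcal L(\theta_r)$ is that close to $\Pi$, and the event $|\theta_r-\theta-rv|>ar$ has probability at most $\eta(a)+o(1)$. Since $\eta(a)\to0$, letting $a$ tend to zero slowly enough with $r$ gives (5.2). ∎

## 6. Examples

Throughout this section $W$ has full support. In Examples 6.1 and 6.2 the group is trivial. We check that a mean-zero $h\in L^2(P)$ orthogonal to all the scores vanishes. All the conclusions of Theorem 5.2 then hold.

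**EXAMPLE 6.1 (Random series and tail-free priors).** Let $dP\propto\exp(\sum_jU_jf_j)\,d\nu$, where the series converges and is normalizable a.s. Let the $U_j$ be independent with Lebesgue densities. Let the $f_j$ be bounded, and suppose that no nonzero $\nu$-integrable function is orthogonal to 1 and to every $f_j$. The scores are the $f_j^\circ$. Applying the last assumption to $h\,dP/d\nu$ gives $h=0$. This covers trigonometric and Haar series on a cube with normal, Laplace or Cauchy coefficients, at any positive scales for which the prior is defined.

For a tail-free prior, take nested binary partitions $B=B_0\cup B_1$ that generate the Borel sets. Suppose that the variables $U_B=P(B_0)/P(B)$ are independent with densities on $(0,1)$, as in a Pólya tree. The scores are $1_{B_0}/U_B-1_{B_1}/(1-U_B)$. Orthogonality says that $h$ has equal conditional means on $B_0$ and $B_1$. Hence $\int_Bh\,dP=0$ for every $B$, and $h=0$.

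**EXAMPLE 6.2 (Stick-breaking priors and normal mixtures).** Let $P=\sum_jw_jQ_j$ with $w_j=U_j\prod_{i<j}(1-U_i)$. Suppose that the $U_j$ are independent with densities on $(0,1)$, that they are independent of the components $Q_j$, and that $\sum_jw_j=1$ a.s. Then $P$ is affine in each $U_j$, with a bounded score.

Put $h_j=Q_jh$ and $\bar h_j=\sum_{i\ge j}w_ih_i/\sum_{i\ge j}w_i$. Orthogonality to the $j$th score says that $h_j=\bar h_{j+1}$. Since $\bar h_j=U_jh_j+(1-U_j)\bar h_{j+1}$ and $\bar h_1=0$, every $h_j$ is zero. If the $Q_j$ are point masses, as in the Pitman–Yor process, then $h=0$.

Suppose instead that $Q_j=N(y_j,\Sigma)$, with a common nonsingular $\Sigma$ that may be random. Let the $y_j$ be a sample from a distribution whose support has nonempty interior. Since $h\in L^2(Q_1)$, the function $z\mapsto\int h(x)e^{\langle z,x\rangle}dQ_1(x)$ is entire. It vanishes at the points $\Sigma^{-1}(y_j-y_1)$, which are dense in an open subset of $\mathbb R^\ell$. It therefore vanishes identically, and $h=0$. Thus Ferguson's estimator is robust against these Dirichlet mixtures of normals, and their posteriors obey the Bernstein–von Mises theorem in prior probability.

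**EXAMPLE 6.3 (Known symmetry).** Take any prior against which Ferguson's estimator is robust, and let $\Pi$ be the law of the group average of $P$. Assume that $\Pi$ is nondegenerate. A sample from the average is obtained by applying independent uniform group elements to a sample from $P$. For invariant $f$ this leaves $Z_n(f^\circ)$ unchanged and adds no information, so $f^\circ$ remains tangent. Hence Dalal's estimator is robust against $\Pi$. The risk ratio of Ferguson's estimator against $\Pi$ therefore tends to
$$E\int F(1-F)\,dW\Big/E\int\operatorname{Var}_P(K_t)\,dW(t).$$

For reflection of the line about $\mu$, put $q(t)=F(t)$ for $t<\mu$ and $q(t)=1-F(t)$ for $t\ge\mu$. Then $\operatorname{Var}_PK_t=q(1-2q)/2$, and the limit is
$$1+E\int q\,dW\Big/E\int q(1-2q)\,dW\ \ge\ 2.$$
Under Dalal's prior $2q(t)$ has a beta distribution, and $E[q(1-2q)]=q_0(1-2q_0)M/(M+1)$, where $q_0$ is formed from $F_0$. If $W$ has the continuous df $F_0$, the limit is $1+3(M+1)/M$. (The 1981 report prints a smaller constant. Its Lemma 4.1 uses the posterior second moment of the unsymmetrized process.)

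Now let $W$ be atomless and symmetric about $\mu$, and compare the true posterior with Ferguson's. Project orthogonally onto the functions that are even about $\mu$. Under the true posterior the even part of $F$ equals $1/2$. Under Ferguson's posterior its mean squared distance from $1/2$ is asymptotic to $n^{-1}E\int q\,dW$, half from the posterior mean and half from the posterior variance. For Ferguson's estimator $E\int q\,dW=2V(1-\bar\rho^{-1})$, so the upper bound in (3.2) is attained.

**EXAMPLE 6.4 (Unknown center of symmetry).** Let $P$ have density $p(x-\mu)$. Give $p$ any prior on symmetric, absolutely continuous densities with finite Fisher information $I(p)$, and let $\mu$ have a Lebesgue density given $p$. There is an estimator $T_n$ of $\mu$ which, at every such $p$, is asymptotically linear with influence function $-(p'/p)(x-\mu)/I(p)$ (Stone, 1975; van der Vaart, 1998, Section 25.8.1). This function is a multiple of the score for the coordinate $\mu$. Theorems 5.3 and 4.2 give
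$$\mathcal L\big(\sqrt n(\mu-T_n)\mid\mathcal F_n\big)\to N(0,1/I(p)),$$
with no further condition on the prior for $p$.

**EXAMPLE 6.5 (Singular priors for Bernoulli trials).** Let $\theta$ be the success probability and $\hat\theta$ the sample proportion. Put $C_n=\sqrt n(\hat\theta-E[\theta\mid\mathcal F_n])$. Then $\{C_n^2\}$ is UI, and
$$EC_n^2=E[\theta(1-\theta)](1-\rho_n^{-1})+o(1).$$
Berti et al. (2009, Section 3.2) conjectured that $C_n$ converges stably to a non-null limit whenever the prior is singular continuous.

First let the binary digits of $\theta$ be independent, the $j$th being 1 with probability $\frac12+\frac1{4\sqrt j}$. This prior is atomless, and it is singular by Kakutani (1948). Given a small $r$, choose $j$ with $2^{-j}<r\le2^{1-j}$, and put $k=\lfloor j^{1/4}\rfloor$. The digits in places $j-k+1,\ldots,j+k$ form an integer whose law is within $O(k/\sqrt j)$ of the uniform law on $\{0,\ldots,4^k-1\}$. Adding or subtracting $\lfloor r2^{j+k}\rfloor\le2^{k+1}$ changes this law by $o(1)$ in total variation. It changes $\theta$ by $\pm r(1+o(1))$. So (5.2) holds, Ferguson's estimator is robust, and $C_n\to0$.

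Next fix the first two digits as 0 and 1. Let the remaining digits be independent, alternately fair and identically zero on successive blocks. If a fair block continued forever, the prior would be absolutely continuous and $\rho_n\to1$. If a zero block continued forever, the prior would have finite support and $\rho_n\to\infty$. For fixed $n$, both risks are weakly continuous in the prior. The block lengths can therefore be chosen inductively so that $\liminf\rho_n=1$ and $\limsup\rho_n=\infty$. This prior is singular continuous, and $C_n$ has no limit in law. Oscillation of the normalized Bayes risk under a singular prior was found in Gaussian noise by Wu and Verdú (2011).
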